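# Iterative Schemes for Mixed Variational-Like Inequalities without Additivity of η

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Ansari and Yao for mixed variational-like inequalities needs an η-cocoercive map, an additive and affine η, and a continuity condition that forces the feasible set to be compact. We keep the Lipschitz continuity of η. In place of its algebraic properties, we ask that the problem be convex, monotone, and semicontinuous whenever the argument of the map is frozen. For solvable problems with a Lipschitz continuous η-monotone map on a closed convex subset of a Hilbert space, we give an anchored scheme that converges strongly, with residual $O(1/n)$. Each step uses one auxiliary problem and one projection. The auxiliary functional may be any continuously differentiable, strongly convex functional with a quadratic upper bound. When η is also Lipschitz continuous in its second variable, a scheme without anchor extends the theorem of Ansari and Yao over its whole range of step sizes. An example shows that the original scheme can fail for every step size if additivity is omitted.

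**Key Words.** Mixed variational-like inequalities, auxiliary problem principle, η-monotone maps, anchoring, strong convergence, convergence rates.

## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$, and $f:K\to\mathbb R$ is convex and lower semicontinuous. Given $T:K\to H$ and $\eta:K\times K\to H$, the mixed variational-like inequality problem asks for $x^*\in K$ with

$$\langle T(x^*),\eta(y,x^*)\rangle+f(y)-f(x^*)\ge0,\qquad\text{for all }y\in K.\tag{1}$$

We denote its solution set by $S$. The choice $\eta(y,x)=y-x$ gives the classical mixed variational inequality.

Ansari and Yao (Ref. 1) adapted to (1) the auxiliary problem principle of Cohen (Ref. 2) and its analysis by Zhu and Marcotte (Ref. 3). For a differentiable $h:K\to\mathbb R$ and $\rho>0$, they determine $x_{n+1}\in K$ from

$$\langle\rho T(x_n)+h'(x_{n+1})-h'(x_n),\eta(y,x_{n+1})\rangle+\rho[f(y)-f(x_{n+1})]\ge0,\quad\text{for all }y\in K.\tag{2}$$

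Their Theorem 3.1 gives convergence for $0<\rho<2\alpha\mu/\lambda^2$. It assumes that $K$ is bounded (and, tacitly, closed), that $T$ is η-cocoercive with constant $\alpha$, that $\eta$ is Lipschitz continuous with constant $\lambda$, and that, for all $x,y,z\in K$:

- (a) $\eta(x,y)+\eta(y,x)=0$;
- (b) $\eta(x,y)=\eta(x,z)+\eta(z,y)$;
- (c) $\eta(\cdot,x)$ is affine;
- (d) $\eta(y,\cdot)$ is weakly sequentially continuous;
- (h1) $(\mu/2)\|y-x\|^2\le h(y)-h(x)-\langle h'(x),\eta(y,x)\rangle\le\gamma\|y-x\|^2$;
- (h2) $h'$ takes weakly convergent sequences to strongly convergent ones.

These conditions are restrictive. Together with (c), the additivity condition (b) makes $\eta(y,x)$ a linear function of $y-x$, so that (1) is a classical inequality. Moreover, the hypotheses force $K$ to be compact; see Proposition 2.1.

Zeng, Lin, and Yao (Ref. 4) treated maps with a pseudo-Dunn property, and Refs. 5–7 deal with more general problems and spaces. As far as we know, the convergence theorems in this line of work either retain (b) or rely on strong monotonicity. Proximal methods for equilibrium problems (Ref. 8) need neither, but their subproblems contain $T$ evaluated at the unknown point.

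More is known in the classical case. Bùi and Combettes (Ref. 9) proved weak convergence of (2) for general $h$ with weakly sequentially continuous derivative. For monotone Lipschitz maps, the anchoring device of Halpern (Ref. 10) yields residuals of order $1/n$ (Refs. 11–12). Cai and Zheng (Ref. 13) reached this order with one evaluation per step by anchoring the reflected method of Malitsky (Ref. 14), and Li et al. (Ref. 15) added linear preconditioners. The relative-error framework of Jiang and Yoon (Ref. 16) allows general subproblems with a quadratic proximal term, but it extrapolates along a computed value of the full operator. For nonsmooth $\eta$, an auxiliary problem does not supply such a value.

Our main result, Theorem 3.2, dispenses with (b), (d), (h2), cocoercivity, and boundedness, and it replaces (a) and (c) by the weaker Assumption (A) below. For η-monotone Lipschitz $T$ and $S\ne\varnothing$, an anchored scheme with a suitable fixed step converges strongly to the solution nearest to $x_0$, with residual $O(1/n)$. The functional $h$ must satisfy quadratic lower and upper bounds, but it need not be quadratic. The proof works with residual vectors that are shown to exist but are never computed.

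Theorem 3.1 concerns a scheme without anchor, which coincides with (2) under the hypotheses of Ref. 1. It contains the theorem of Ansari and Yao, with the same bound on $\rho$, and uses Lipschitz continuity of $\eta$ in its second variable in place of (b). Example 3.1 shows that (2) has to be modified if (b) is to be dropped.

## 2. Preliminaries

We use the terminology of Ref. 1. The map $T$ is *η-cocoercive* with constant $\alpha>0$ if

$$\langle T(x)-T(y),\eta(x,y)\rangle\ge\alpha\|T(x)-T(y)\|^2,\qquad\text{for all }x,y\in K,$$

and *η-monotone* if the left side is always nonnegative. The map $\eta$ is *Lipschitz continuous* with constant $\lambda>0$ if $\|\eta(x,y)\|\le\lambda\|x-y\|$ on $K\times K$. In that case $\eta(x,x)=0$, and an η-cocoercive map is Lipschitz continuous with constant $\lambda/\alpha$.

**Assumption (A).** The map $T$ is continuous, $\eta$ is Lipschitz continuous with constant $\lambda$, and, for each $z\in K$:

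- (A1) $\langle T(z),\eta(y,x)\rangle$ is convex and lower semicontinuous in $y$, and upper semicontinuous in $x$;
- (A2) $\langle T(z),\eta(x,y)+\eta(y,x)\rangle\le0$ for all $x,y\in K$.

Semicontinuity refers to the norm topology. In Theorem 3.1, but not in Theorem 3.2, we also need

$$\|\eta(y,x)-\eta(y,z)\|\le\lambda\|x-z\|,\qquad\text{for all }x,y,z\in K.\tag{L}$$

For Lipschitz continuous $\eta$, condition (L) follows at once from (b).

Put $D(y,x)=h(y)-h(x)-\langle h'(x),y-x\rangle$. We call $h$ *strongly convex* with constant $\mu>0$ if

$$D(y,x)\ge(\mu/2)\|y-x\|^2,\qquad\text{for all }x,y\in K.\tag{3}$$

Then $\langle h'(x)-h'(y),x-y\rangle\ge\mu\|x-y\|^2$. The corresponding upper bound, with $\gamma\ge\mu/2$, is

$$D(y,x)\le\gamma\|y-x\|^2,\qquad\text{for all }x,y\in K.\tag{4}$$

**Proposition 2.1.** Let $T$ be continuous and $\eta$ Lipschitz continuous with constant $\lambda$.

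(i) Conditions (a) and (c) imply (A) and (L).

(ii) Conditions (a), (b), (c), and (h1) imply that $\langle h'(x),\eta(y,z)\rangle=\langle h'(x),y-z\rangle$ for all $x,y,z\in K$. In particular, they imply (3) and (4).

(iii) If (3) and (h2) hold, then closed bounded subsets of $K$ are compact, and $h'$ is uniformly continuous on them.

**Proof.** (i) By (a) and (c), $\eta$ is affine in each variable. Hence, for $0<t<1$,

$$\eta\big(y+t(z-y),\,y+t(x-y)\big)=t(1-t)[\eta(y,x)-\eta(y,z)]+t^2\eta(z,x).$$

The left side has norm at most $\lambda t\|x-z\|$. Dividing by $t$ and letting $t\to0$ gives (L). Thus $\eta$ is continuous and affine in each variable, which gives (A1). Condition (A2) follows from (a).

(ii) By (c), $\eta(x+t(y-x),x)=t\eta(y,x)$. So (h1) yields

$$0\le h(x+t(y-x))-h(x)-t\langle h'(x),\eta(y,x)\rangle\le\gamma t^2\|y-x\|^2.$$

Dividing by $t$ and letting $t\to0$, we obtain $\langle h'(x),\eta(y,x)\rangle=\langle h'(x),y-x\rangle$. It remains to use $\eta(y,z)=\eta(y,x)-\eta(z,x)$.

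(iii) A bounded sequence in $K$ has a subsequence $x_k\rightharpoonup x\in K$. By (h2), $h'(x_k)\to h'(x)$, so

$$\mu\|x_k-x\|^2\le\langle h'(x_k)-h'(x),x_k-x\rangle\to0.$$

This proves compactness. Since $h'$ is continuous, uniform continuity follows. $\square$

For $x,y,z\in K$, write

$$\Phi_z(x,y)=\langle T(z),\eta(y,x)\rangle+f(y)-f(x),\qquad\Phi(x,y)=\Phi_x(x,y).$$

Extragradient methods for equilibrium problems are usually analyzed under the Lipschitz-type condition of Mastroeni (Ref. 17),

$$\Phi(x,y)+\Phi(y,z)-\Phi(x,z)\ge-C(\|x-y\|^2+\|y-z\|^2).\tag{5}$$

Under (b), the left side equals $\langle T(y)-T(x),\eta(z,y)\rangle$, so (5) holds for Lipschitz continuous $T$ and $\eta$. Our assumptions do not imply (5).

**Example 2.1.** Let $K=[0,1]^2\subset\mathbb R^2$ and $L(s,t)=\operatorname{Re}(s+it)^{3/2}$. In the interior of $K$ we have $L_{ss}=-L_{tt}>0$ and $\|\nabla L\|\le2$. With $\mathbf e_1,\mathbf e_2$ the unit vectors, set

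$$\eta(y,x)=y-x+\tfrac12[L(y_1,x_2)-L(x_1,y_2)]\,\mathbf e_1,\qquad T(x)=x+\mathbf e_1 .$$

Then $\eta$ satisfies (a), and (A) and (L) hold with $\lambda=3$. The last term of $\eta$ has norm at most $\|y-x\|$, so $T$ is η-monotone. For $x=0$, $y=t\mathbf e_1$, $z=t\mathbf e_2$, and any $f$, the left side of (5) is

$$\tfrac12[L(1,0)+L(0,1)-L(1,1)]\,t^{3/2}+O(t^2).$$

The bracket equals $1-2^{-1/2}-2^{3/4}\cos(3\pi/8)<0$. Thus (5) and (b) fail, and so does (c). Taking the product with a plane on which $\eta(y,x)=y-x$ and $T$ is a rotation by $\pi/2$ gives an η-monotone example that is also not η-cocoercive.

To measure accuracy, define

$$M(x)=\{\xi\in H:\Phi(x,y)\ge\langle\xi,y-x\rangle\text{ for all }y\in K\},\qquad r(x)=\inf_{\xi\in M(x)}\|\xi\|.$$

We call $r(x)$ the *residual*. It vanishes exactly on $S$. Whenever it is finite,

$$\Phi(x,y)\ge-r(x)\|y-x\|,\qquad\text{for all }y\in K.\tag{6}$$

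In the classical case, $r$ is the tangent residual used in Refs. 13 and 16. From (A2), we obtain

$$\Phi(x,y)+\Phi(y,x)\le-\langle T(x)-T(y),\eta(x,y)\rangle,\tag{7}$$

and therefore

$$\langle\xi-\zeta,x-y\rangle\ge\langle T(x)-T(y),\eta(x,y)\rangle,\qquad\xi\in M(x),\ \zeta\in M(y).\tag{8}$$

Assumption (A) is in force in the next three lemmas.

**Lemma 2.1.** Let $h$ satisfy (3) and have a continuous derivative. For $z\in K$, $c\in H$, and $\rho>0$, there is a unique $x\in K$ such that

$$\rho\Phi_z(x,y)+\langle h'(x)-c,y-x\rangle\ge0,\qquad\text{for all }y\in K.$$

**Proof.** We use the following result (Ref. 18; Ref. 8, Lemma 2.12). Suppose that $G:K\times K\to\mathbb R$ satisfies $G(x,x)=0$ and $G(x,y)+G(y,x)\le0$, is convex and lower semicontinuous in $y$, and is upper semicontinuous in $x$. Then, for each $v\in H$, exactly one $x\in K$ satisfies $G(x,y)+\langle x-v,y-x\rangle\ge0$ for all $y\in K$. By (A) and (3), this applies to

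$$G(x,y)=\mu^{-1}\big[\rho\Phi_z(x,y)+\langle h'(x)-\mu x,y-x\rangle\big],\qquad v=c/\mu.\qquad\square$$

**Lemma 2.2.** Let $x,z\in K$ and $g\in H$ satisfy $\Phi_z(x,y)\ge\langle g,y-x\rangle$ for all $y\in K$. Then there is $\xi\in M(x)$ with

$$\|\xi-g\|\le\lambda\|T(x)-T(z)\|.$$

**Proof.** Put $\kappa=\lambda\|T(x)-T(z)\|$. Define $\psi(y)=\Phi(x,y)-\langle g,y-x\rangle$ on $K$, and $\psi=+\infty$ elsewhere. Then $\psi$ is convex and $\psi(x)=0$. Since $|\Phi(x,y)-\Phi_z(x,y)|\le\kappa\|y-x\|$, the point $x$ minimizes $\psi+\kappa\|\cdot-x\|$. The second summand is continuous, so the subdifferential sum rule provides $e\in\partial\psi(x)$ with $\|e\|\le\kappa$. Take $\xi=g+e$. $\square$

**Lemma 2.3.** Let $x_k\in K$ and $r(x_k)\to0$.

(i) Every strong cluster point of $\{x_k\}$ lies in $S$.

(ii) If $T$ is η-monotone, then $S$ is closed and convex and contains every weak cluster point of $\{x_k\}$.

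**Proof.** We have $|\Phi(x',y)-\Phi_x(x',y)|\le\lambda\|T(x')-T(x)\|\,\|y-x'\|$. By (A1), $\Phi(\cdot,y)$ is therefore upper semicontinuous, and (i) follows from (6).

Let $T$ be η-monotone. We claim that

$$S=\{x\in K:\Phi(y,x)\le0\text{ for all }y\in K\}.$$

One inclusion follows from (7). For the other, let $x$ belong to the right side, let $y\in K$, and put $x_t=x+t(y-x)$ with $0<t<1$. Convexity gives

$$0=\Phi(x_t,x_t)\le t\Phi(x_t,y)+(1-t)\Phi(x_t,x)\le t\Phi(x_t,y).$$

Dividing by $t$ and letting $t\to0$, we get $\Phi(x,y)\ge0$.

Each $\Phi(y,\cdot)$ is convex and weakly lower semicontinuous, so $S$ is closed and convex. Finally, (6) and (7) give $\Phi(y,x_k)\le r(x_k)\|y-x_k\|$. Passing to the limit along a weakly convergent subsequence proves (ii). $\square$

The last lemma is standard when $K=H$. We include a proof because $K$ may have empty interior. Let $\Pi$ be the orthogonal projection onto the closed linear span of $K-K$.

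**Lemma 2.4.** Let $h$ have a continuous derivative and satisfy (3) and (4), and put $\nu=\gamma+\mu/2$. Then

$$\|\nu(x-y)-\Pi(h'(x)-h'(y))\|\le(\nu-\mu)\|x-y\|,\qquad\text{for all }x,y\in K.$$

**Proof.** Put $k=h-(\nu/2)\|\cdot\|^2$ and $\kappa=\nu-\mu$. By (3) and (4), both functions $(\kappa/2)\|\cdot\|^2\pm k$ lie above their tangents on $K$, and hence are convex.

Fix $x,y\in K$ and $u\in\operatorname{span}(K-K)$. Choose a polytope $C\subseteq K$ that contains $x$ and $y$ and satisfies $u\in E:=\operatorname{span}(C-C)$. Mollifications of $k$ within the affine hull of $C$ have Hessians between $-\kappa I$ and $\kappa I$. On the relative interior of $C$, their gradients converge to the projection of $k'$ onto $E$. That projection is thus $\kappa$-Lipschitz on the relative interior, and on all of $C$ by continuity. Hence

$$|\langle k'(x)-k'(y),u\rangle|\le\kappa\|x-y\|\,\|u\|.$$

Such vectors $u$ are dense in the range of $\Pi$, and the assertion follows. $\square$

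## 3. Iterative Schemes

Our first scheme keeps $\eta$ only in the term containing $T$. Auxiliary problems of this form have been used before; see Refs. 5–6. Starting from $x_0\in K$, let $x_{n+1}\in K$ solve

$$\rho\langle T(x_n),\eta(y,x_{n+1})\rangle+\langle h'(x_{n+1})-h'(x_n),y-x_{n+1}\rangle+\rho[f(y)-f(x_{n+1})]\ge0,\quad\text{for all }y\in K.\tag{9}$$

By Proposition 2.1(ii), (9) and (2) are the same under the hypotheses of Ref. 1.

We need cocoercivity only in the following form:

$$\Phi(x,p)\le-\alpha\|T(x)-T(p)\|^2,\qquad\text{for all }x\in K,\ p\in S.\tag{10}$$

By (7), this holds when $T$ is η-cocoercive with constant $\alpha$. It is a pseudo-Dunn inequality in the spirit of Refs. 4 and 19, imposed only at solutions. The Lyapunov function below is adapted from El Farouq (Ref. 19).

**Theorem 3.1.** Assume (A), (L), $S\ne\varnothing$, and (10) with some $\alpha>0$. Let $h$ be strongly convex with constant $\mu$, with $h'$ uniformly continuous on bounded subsets of $K$. Let

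$$0<\rho<2\alpha\mu/\lambda^2.\tag{11}$$

Then (9) defines a unique sequence $\{x_n\}$, this sequence is bounded, and $r(x_n)\to0$. Moreover:

(i) If closed bounded subsets of $K$ are compact, then $\{x_n\}$ converges strongly to a solution of (1).

(ii) If $T$ is η-monotone and $h'$ is weakly sequentially continuous, then $\{x_n\}$ converges weakly to a solution of (1).

(iii) If $T$ is η-cocoercive with constant $\alpha$ and $h=(\mu/2)\|\cdot\|^2$, then $r(x_n)$ is nonincreasing and, with $\theta=\rho\lambda^2/(2\alpha\mu)$,

$$r(x_n)\le\frac{3\mu\operatorname{dist}(x_0,S)}{\rho\sqrt{(1-\theta)n}},\qquad n\ge1.$$

**Proof.** *Basic Estimates.* The iterates exist and are unique by Lemma 2.1. With $g_{n+1}=[h'(x_n)-h'(x_{n+1})]/\rho$, inequality (9) reads

$$\Phi_{x_n}(x_{n+1},y)\ge\langle g_{n+1},y-x_{n+1}\rangle,\qquad\text{for all }y\in K.\tag{12}$$

Fix $p\in S$, and set

$$d_n=\|x_{n+1}-x_n\|,\qquad t_n=\|T(x_n)-T(p)\|,\qquad\Omega(x)=-\Phi_p(x,p).$$

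By (A2), $\Omega(x)\ge\Phi(p,x)\ge0$. Also, for every $x\in K$,

$$-\Phi_{x_n}(x,p)=\Omega(x)+\langle T(p)-T(x_n),\eta(p,x)\rangle.\tag{13}$$

Using (12) with $y=p$, then (13) with $x=x_{n+1}$, and then (L), we find

$$\begin{aligned}
D(p,x_n)-D(p,x_{n+1})&=D(x_{n+1},x_n)-\rho\langle g_{n+1},p-x_{n+1}\rangle\\
&\ge(\mu/2)d_n^2+\rho\Omega(x_{n+1})+\rho\langle T(p)-T(x_n),\eta(p,x_n)\rangle-\rho\lambda t_nd_n.
\end{aligned}\tag{14}$$

By (10) and (13) with $x=x_n$, the last inner product is at least $\alpha t_n^2-\Omega(x_n)$. Hence the nonnegative numbers $\Lambda_n=D(p,x_n)+\rho\Omega(x_n)$ satisfy

$$\Lambda_n-\Lambda_{n+1}\ge(\mu/2)d_n^2-\rho\lambda t_nd_n+\rho\alpha t_n^2.$$

By (11), this quadratic form is positive definite. So $\{\Lambda_n\}$ converges, $d_n\to0$, and $t_n\to0$. By (3), $\{x_n\}$ is bounded, and uniform continuity of $h'$ gives $g_n\to0$. Lemma 2.2 now yields

$$r(x_{n+1})\le\|g_{n+1}\|+\lambda(t_n+t_{n+1})\to0.$$

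From (12) and (13),

$$0\le\Omega(x_{n+1})\le(\|g_{n+1}\|+\lambda t_n)\|p-x_{n+1}\|\to0.$$

Consequently, $\{D(p,x_n)\}$ converges for every $p\in S$.

*Proof of (i).* Some subsequence converges strongly, and its limit $p$ lies in $S$ by Lemma 2.3(i). Along this subsequence,

$$D(p,x_n)\le\langle h'(p)-h'(x_n),p-x_n\rangle\to0.$$

So $D(p,x_n)\to0$ along the whole sequence, and $x_n\to p$ by (3).

*Proof of (ii).* Let $p$ and $\bar p$ be weak cluster points. Both lie in $S$ by Lemma 2.3(ii). Since $D(p,x_n)-D(\bar p,x_n)$ converges, so does $\langle h'(x_n),p-\bar p\rangle$. Evaluating its limit along the two subsequences gives $\langle h'(p)-h'(\bar p),p-\bar p\rangle=0$. Thus $p=\bar p$.

*Proof of (iii).* Now the last inner product in (14) is at least $\alpha t_n^2$. Since $\Omega\ge0$ and $\alpha t_n^2-\lambda t_nd_n\ge-\lambda^2d_n^2/(4\alpha)$, summing (14) gives

$$(1-\theta)\sum_{n\ge0}d_n^2\le\|x_0-p\|^2.\tag{15}$$

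Write $g=g_{n+1}=\mu(x_n-x_{n+1})/\rho$. Lemma 2.2 provides $\xi\in M(x_{n+1})$ with

$$\|\xi-g\|\le\lambda\|T(x_{n+1})-T(x_n)\|\le\lambda^2d_n/\alpha\le2\mu d_n/\rho.$$

Hence $r(x_{n+1})\le3\mu d_n/\rho$. For any $\zeta\in M(x_n)$, (8) and (11) give

$$2\langle\zeta-\xi,g\rangle\ge(2\alpha\mu/\rho)\|T(x_{n+1})-T(x_n)\|^2\ge\|\xi-g\|^2.$$

It follows that

$$\|\zeta\|^2-\|\xi\|^2=2\langle\zeta-\xi,g\rangle+\|\zeta-g\|^2-\|\xi-g\|^2\ge0,$$

so $r(x_{n+1})\le r(x_n)$. Therefore $n\,r(x_n)^2\le(3\mu/\rho)^2\sum_{k<n}d_k^2$, and (15) completes the proof. $\square$

The next example explains why (2) was replaced by (9).

**Example 3.1.** Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, and let $K=\{(\omega,1):|\omega|\le1\}$. Using the vector product, take

$$\eta(y,x)=y-x+y\times x,\qquad T(\omega,1)=(-i\omega,0),\qquad f=0,\qquad h=\tfrac12\|\cdot\|^2.$$

For $x=(\omega,1)$ and $y=(\omega+u,1)$, we have $\eta(y,x)=((1-i)u,\operatorname{Im}(\bar u\omega))$. Thus $\eta$ is Lipschitz continuous with $\lambda=\sqrt3$, and $T$ is η-cocoercive with $\alpha=1$. Conditions (a), (c), (d), and (h2) hold, and so does (h1), because $\langle x,y\times x\rangle=0$. Of the hypotheses of Ref. 1, only (b) fails. Testing (1) with $y=(0,1)$ shows that $S=\{(0,1)\}$.

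For $x_n=(\omega_n,1)$, scheme (2) becomes

$$\langle\omega_{n+1}-(1+i\rho)\omega_n,\ (1-i)(\omega-\omega_{n+1})\rangle\ge0,\qquad\text{for all }|\omega|\le1.$$

This is a strongly monotone affine variational inequality, so it has a unique solution. Either $|\omega_{n+1}|=1$ or $\omega_{n+1}=(1+i\rho)\omega_n$. In both cases $|\omega_{n+1}|\ge|\omega_n|$. Hence, for every $\rho>0$ and every $x_0\notin S$, scheme (2) stays away from the solution. By Theorem 3.1, scheme (9) converges to it for $0<\rho<2/3$.

We now remove cocoercivity, compactness, and (L). Let $h$ satisfy (3) and (4), and put

$$\nu=\gamma+\mu/2,\qquad\tau=\rho/\nu.$$

Denote by $P_K$ the metric projection onto $K$. Start from $x_0\in K$ and $g_0=0$. For $n\ge0$, compute

$$c_n=\frac{x_0+nx_n}{n+1},\qquad v_n=c_n-\frac{n\tau}{n+1}\,g_n,\qquad z_n=P_K(v_n).\tag{16}$$

Next, find $x_{n+1}\in K$ such that

$$\begin{aligned}\rho\langle T(z_n),\eta(y,x_{n+1})\rangle&+\langle h'(x_{n+1})-h'(z_n)+\nu(z_n-c_n),\,y-x_{n+1}\rangle\\&+\rho[f(y)-f(x_{n+1})]\ge0,\qquad\text{for all }y\in K.\end{aligned}\tag{17}$$

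Finally, set

$$g_{n+1}=[h'(z_n)-h'(x_{n+1})+\nu(c_n-z_n)]/\rho.\tag{18}$$

Problem (17) is problem (9) at the point $z_n$, with an added linear term. Each step evaluates $T$ once, and $T$, $\eta$, and $h'$ are used only at points of $K$.

**Theorem 3.2.** Assume (A). Let $T$ be η-monotone and Lipschitz continuous with constant $\beta>0$. Let $h$ have a continuous derivative and satisfy (3) and (4), and let

$$0<\rho<\mu/(2\lambda\beta).\tag{19}$$

Then (16)–(18) define a unique sequence $\{x_n\}$. If $S\neq\varnothing$, then $\{x_n\}$ converges strongly to the point of $S$ nearest to $x_0$, and

$$r(x_n)\le\frac{(2\gamma+\mu)\operatorname{dist}(x_0,S)}{\rho\,n},\qquad n\ge1.\tag{20}$$

If $S=\varnothing$, then $\|x_n\|\to\infty$. In particular, (1) is solvable when $K$ is bounded.

**Proof.** *Residual Vectors.* The iterates exist and are unique by Lemma 2.1. Replacing $h'$ by $\Pi h'$ in (17) and (18) changes $g_n$ and $v_n$ only by vectors orthogonal to $K-K$. By induction, it changes neither $z_n$ nor $x_n$. We make this replacement and keep the notation $h'$.

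Put $\ell=\lambda\beta$, and define

$$a_n=ng_n,\qquad q_n=a_{n+1}-a_n,\qquad w_n=(n+1)(v_n-x_{n+1}),\qquad u_n=w_n-\tau q_n.$$

Since $P_K$ is nonexpansive and $x_{n+1}\in K$,

$$(n+1)\|z_n-x_{n+1}\|\le\|w_n\|.\tag{21}$$

By (16) and (18),

$$\tau q_n=(n+1)\big[v_n-z_n+\nu^{-1}(h'(z_n)-h'(x_{n+1}))\big],$$

and so

$$u_n=(n+1)\big[z_n-x_{n+1}-\nu^{-1}(h'(z_n)-h'(x_{n+1}))\big].$$

Lemma 2.4 and (21) now give

$$\|u_n\|\le(1-\mu/\nu)\|w_n\|.\tag{22}$$

Inequality (17) says that $\Phi_{z_n}(x_{n+1},y)\ge\langle g_{n+1},y-x_{n+1}\rangle$ for all $y\in K$. By Lemma 2.2, there is $\xi_{n+1}\in M(x_{n+1})$ with $\|\xi_{n+1}-g_{n+1}\|\le\ell\|z_n-x_{n+1}\|$. Put $b_n=n\xi_n$ and $e_n=b_n-a_n$ for $n\ge1$, and put $b_0=e_0=w_{-1}=0$. By (21),

$$\|e_n\|\le\ell\|w_{n-1}\|,\qquad n\ge0.\tag{23}$$

*Descent Inequality.* Let $m_n=\tau a_n+w_n$. By (16) and the definition of $w_n$,

$$(n+1)(x_{n+1}-x_0)=n(x_n-x_0)-m_n.\tag{24}$$

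This can be rewritten in either of the forms

$$n(x_{n+1}-x_n)=x_0-x_{n+1}-m_n,\qquad(n+1)(x_{n+1}-x_n)=x_0-x_n-m_n.$$

For $n\ge1$, (8) gives $\langle\xi_{n+1}-\xi_n,x_{n+1}-x_n\rangle\ge0$. Multiplying by $n(n+1)$, we obtain

$$\begin{aligned}0&\le\langle b_{n+1},n(x_{n+1}-x_n)\rangle-\langle b_n,(n+1)(x_{n+1}-x_n)\rangle\\&=\langle b_n,x_n-x_0\rangle-\langle b_{n+1},x_{n+1}-x_0\rangle-\langle b_{n+1}-b_n,m_n\rangle.\end{aligned}\tag{25}$$

For $n=0$, (25) holds with equality. Define

$$V_n=\langle b_n,x_n-x_0\rangle+\frac\tau2\big(\|b_n\|^2-\|e_n\|^2\big)=\langle b_n,x_n-x_0\rangle+\frac\tau2\|a_n\|^2+\tau\langle a_n,e_n\rangle.$$

Since $b_{n+1}-b_n=q_n+e_{n+1}-e_n$, inequality (25) implies

$$\begin{aligned}
V_n-V_{n+1}&\ge\langle q_n+e_{n+1}-e_n,\tau a_n+w_n\rangle+\frac\tau2\|a_n\|^2+\tau\langle a_n,e_n\rangle\\
&\qquad-\frac\tau2\|a_n+q_n\|^2-\tau\langle a_n+q_n,e_{n+1}\rangle\\
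&=\langle q_n,w_n\rangle-\frac\tau2\|q_n\|^2+\langle e_{n+1},w_n-\tau q_n\rangle-\langle e_n,w_n\rangle\\
&=\frac{\|w_n\|^2-\|u_n\|^2}{2\tau}+\langle e_{n+1},u_n\rangle-\langle e_n,w_n\rangle.
\end{aligned}$$

By (22), $\|w_n\|-\|u_n\|\ge(\mu/\nu)\|w_n\|$. Using $\tau\nu=\rho$, then (19) and (23), we get

$$\frac{\|w_n\|^2-\|u_n\|^2}{2\tau}\ge\frac\mu{2\rho}\|w_n\|\big(\|w_n\|+\|u_n\|\big)\ge\frac\mu{2\rho}\|w_n\|^2+\|e_{n+1}\|\,\|u_n\|.$$

Also, $\langle e_n,w_n\rangle\le(\ell/2)(\|w_{n-1}\|^2+\|w_n\|^2)$ by (23). Hence the numbers $\Lambda_n=V_n+(\ell/2)\|w_{n-1}\|^2$ satisfy

$$\Lambda_0=0,\qquad\Lambda_n-\Lambda_{n+1}\ge\delta\|w_n\|^2,\qquad\text{where }\delta=\frac\mu{2\rho}-\ell>0.$$

As $\nu\ge\mu$, we have $\tau\ell<1/2$. So $\tau\|e_n\|^2\le\ell\|w_{n-1}\|^2$ by (23), and summation yields

$$\frac\tau2\|b_n\|^2+\langle b_n,x_n-x_0\rangle+\delta\sum_{k<n}\|w_k\|^2\le0.\tag{26}$$

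*Rate of Convergence.* Let $p\in S$. Then $0\in M(p)$, so (8) gives $\langle b_n,x_n-p\rangle\ge0$. By (26),

$$\frac\tau2\|b_n\|^2+\delta\sum_{k<n}\|w_k\|^2\le\|b_n\|\,\|x_0-p\|.$$

Therefore,

$$\|b_n\|\le\frac2\tau\|x_0-p\|,\qquad\sum_{k\ge0}\|w_k\|^2\le\frac{\|x_0-p\|^2}{2\tau\delta}.\tag{27}$$

Since $r(x_n)\le\|b_n\|/n$ and $2/\tau=(2\gamma+\mu)/\rho$, we obtain (20).

*Strong Convergence.* Still assume $S\ne\varnothing$. By (22), (23), and (27), the vectors $w_n$, $u_n$, $e_n$ tend to zero, and $\{a_n\}$ and $\{m_n\}$ are bounded. Summing (24) gives $n(x_n-x_0)=-\sum_{k<n}m_k$, so $\{x_n\}$ is bounded. By (20) and Lemma 2.3(ii), $S$ is closed and convex and contains all weak cluster points of $\{x_n\}$. For $p=P_S(x_0)$, it follows that

$$\limsup_{n\to\infty}\,\langle x_0-p,x_n-p\rangle\le0.\tag{28}$$

Write $m_n=\tau a_{n+1}+u_n=\tau b_{n+1}+\varepsilon_n$, where $\varepsilon_n=u_n-\tau e_{n+1}\to0$. Then (24) becomes

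$$(n+1)(x_{n+1}-p)=n(x_n-p)+(x_0-p-\varepsilon_n)-\tau b_{n+1}.$$

Take the inner product with $x_{n+1}-p$, and use $\langle b_{n+1},x_{n+1}-p\rangle\ge0$. With $\sigma_n=\langle x_0-p-\varepsilon_n,x_{n+1}-p\rangle$, we get

$$(n+1)\|x_{n+1}-p\|^2\le\frac n2\big(\|x_n-p\|^2+\|x_{n+1}-p\|^2\big)+\sigma_n.$$

In particular, $(n+1)\|x_{n+1}-p\|^2\le n\|x_n-p\|^2+2\sigma_n$, and hence

$$\|x_n-p\|^2\le\frac2n\sum_{k<n}\sigma_k.$$

By (28), $\limsup\sigma_n\le0$. Thus $x_n\to p$.

*Unsolvable Case.* Inequality (26) was proved without assuming $S\ne\varnothing$, and it gives $r(x_n)\le2\|x_n-x_0\|/(\tau n)$. If some subsequence of $\{x_n\}$ is bounded, its residuals tend to zero, and Lemma 2.3(ii) produces a solution. So $S=\varnothing$ forces $\|x_n\|\to\infty$. $\square$

**Remark 3.1.** For $h=(\mu/2)\|\cdot\|^2$ and $\gamma=\mu/2$, the second inner product in (17) is $\mu\langle x_{n+1}-c_n,y-x_{n+1}\rangle$, and

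$$z_n=P_K\Big(x_n+\frac{n-1}{n+1}(x_n-x_{n-1})\Big),\qquad n\ge1.$$

If also $\eta(y,x)=y-x$, the scheme is a close variant of the method of Ref. 13, and the order $1/n$ is known. The part $\langle b_n,x_n-x_0\rangle+(\tau/2)\|b_n\|^2$ of our Lyapunov function is the usual one for anchored methods (Refs. 11–12 and 16). The idea of treating a nonlinear kernel as a Lipschitz perturbation of a linear one appears in Ref. 20. The contribution of Theorem 3.2 lies in admitting nonadditive, nonaffine $\eta$ together with nonquadratic $h$, with no restriction on the ratio $\gamma/\mu$.

**Remark 3.2.** The order $1/n$ is the best possible dimension-free order for methods that stay in the linear span of the computed values of $T$. We recall the construction of Park and Ryu (Ref. 21). Let $K=H=\mathbb R^{n+1}$, $f=0$, $\eta(y,x)=y-x$, and $x_0=0$. Put

$$T(x)=(\beta/2)(x-Ux-\mathbf e_1),\qquad U\mathbf e_j=\mathbf e_{j+1}\ (j\le n),\qquad U\mathbf e_{n+1}=-\mathbf e_1.$$

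This map is cocoercive with constant $1/\beta$, and its only zero is $p=(1/2,\dots,1/2)$. After $n$ evaluations, such a method produces a point $x\in\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_n\}$. The coordinates of $T(x)$ then sum to $-\beta/2$, so

$$r(x)=\|T(x)\|\ge\frac{\beta}{2\sqrt{n+1}}=\frac{\beta\|x_0-p\|}{n+1}.$$

For $h=(\mu/2)\|\cdot\|^2$, the bound (20) tends to $4\beta\|x_0-p\|/n$ as $\rho\uparrow\mu/(2\beta)$.

We end by specializing both theorems to the setting of Ref. 1.

**Corollary 3.1.** Let $K$ be bounded. Let $\eta$ be Lipschitz continuous with constant $\lambda$ and satisfy (a) and (c). Let $T$ be η-cocoercive with constant $\alpha$, and let $h$ be strongly convex with constant $\mu$.

(i) If (h2) holds and $0<\rho<2\alpha\mu/\lambda^2$, then the sequence generated by (9) converges strongly to a solution of (1).

(ii) If $h'$ is continuous, (4) holds, and $0<\rho<\alpha\mu/(2\lambda^2)$, then the sequence generated by (16)–(18) converges strongly to $P_S(x_0)$ and satisfies (20).

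**Proof.** The map $T$ is η-monotone and Lipschitz continuous with constant $\lambda/\alpha$. Conditions (A) and (L) hold by Proposition 2.1(i). Theorem 3.2, applied with $\frac12\|\cdot\|^2$ in place of $h$, shows that $S\ne\varnothing$. Part (i) now follows from Proposition 2.1(iii) and Theorem 3.1(i), and part (ii) from Theorem 3.2. $\square$

**Remark 3.3.** Under the hypotheses of Theorem 3.1 of Ref. 1, Proposition 2.1(ii) shows that $h$ satisfies (3) and (4) and that (9) is (2). That theorem is therefore a special case of Corollary 3.1(i), and its data are also admissible in Corollary 3.1(ii). We do not know whether (L) can be omitted from our Theorem 3.1.

## References

1. ANSARI, Q. H., and YAO, J. C., *Iterative Schemes for Solving Mixed Variational-Like Inequalities*, Journal of Optimization Theory and Applications, Vol. 108, pp. 527–541, 2001.
2. COHEN, G., *Auxiliary Problem Principle Extended to Variational Inequalities*, Journal of Optimization Theory and Applications, Vol. 59, pp. 325–333, 1988.
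3. ZHU, D. L., and MARCOTTE, P., *Cocoercivity and Its Role in the Convergence of Iterative Schemes for Solving Variational Inequalities*, SIAM Journal on Optimization, Vol. 6, pp. 714–726, 1996.
4. ZENG, L. C., LIN, L. J., and YAO, J. C., *Auxiliary Problem Method for Mixed Variational-Like Inequalities*, Taiwanese Journal of Mathematics, Vol. 10, pp. 515–529, 2006.
5. HUANG, N. J., and DENG, C. X., *Auxiliary Principle and Iterative Algorithms for Generalized Set-Valued Strongly Nonlinear Mixed Variational-Like Inequalities*, Journal of Mathematical Analysis and Applications, Vol. 256, pp. 345–359, 2001.
6. DING, X. P., and YAO, J. C., *Existence and Algorithm of Solutions for Mixed Quasi-Variational-Like Inclusions in Banach Spaces*, Computers and Mathematics with Applications, Vol. 49, pp. 857–869, 2005.
7. CENG, L. C., ANSARI, Q. H., and YAO, J. C., *Iterative Algorithm for Solving Mixed Quasi-Variational-Like Inequalities with Skew-Symmetric Terms in Banach Spaces*, Journal of Inequalities and Applications, Article 82695, 2006.
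8. COMBETTES, P. L., and HIRSTOAGA, S. A., *Equilibrium Programming in Hilbert Spaces*, Journal of Nonlinear and Convex Analysis, Vol. 6, pp. 117–136, 2005.
9. BÙI, M. N., and COMBETTES, P. L., *Bregman Forward-Backward Operator Splitting*, Set-Valued and Variational Analysis, Vol. 29, pp. 583–603, 2021.
10. HALPERN, B., *Fixed Points of Nonexpanding Maps*, Bulletin of the American Mathematical Society, Vol. 73, pp. 957–961, 1967.
11. YOON, T., and RYU, E. K., *Accelerated Algorithms for Smooth Convex-Concave Minimax Problems with $O(1/k^2)$ Rate on Squared Gradient Norm*, International Conference on Machine Learning, 2021.
12. LEE, S., and KIM, D., *Fast Extra Gradient Methods for Smooth Structured Nonconvex-Nonconcave Minimax Problems*, Advances in Neural Information Processing Systems, 2021.
13. CAI, Y., and ZHENG, W., *Accelerated Single-Call Methods for Constrained Min-Max Optimization*, arXiv:2210.03096, 2022.
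14. MALITSKY, Y., *Projected Reflected Gradient Methods for Monotone Variational Inequalities*, SIAM Journal on Optimization, Vol. 25, pp. 502–520, 2015.
15. LI, J., SUN, D., WANG, H., ZHANG, L., and ZHAO, W., *Accelerated Reflected Splitting with Degenerate Preconditioning for Monotone Inclusions*, arXiv:2611.36293, 2026.
16. JIANG, R., and YOON, T., *Anchored Extra-Proximal Methods: Optimal Higher-Order Methods for Monotone Inclusion Problems*, arXiv:2609.30212, 2026.
17. MASTROENI, G., *On Auxiliary Principle for Equilibrium Problems*, Equilibrium Problems and Variational Models, Edited by P. Daniele et al., Kluwer, Dordrecht, Holland, pp. 289–298, 2003.
18. BLUM, E., and OETTLI, W., *From Optimization and Variational Inequalities to Equilibrium Problems*, The Mathematics Student, Vol. 63, pp. 123–145, 1994.
19. EL FAROUQ, N., *Pseudomonotone Variational Inequalities: Convergence of the Auxiliary Problem Method*, Journal of Optimization Theory and Applications, Vol. 111, pp. 305–326, 2001.
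20. MORIN, M., BANERT, S., and GISELSSON, P., *Nonlinear Forward-Backward Splitting with Momentum Correction*, Set-Valued and Variational Analysis, Vol. 31, Article 37, 2023.
21. PARK, J., and RYU, E. K., *Exact Optimal Accelerated Complexity for Fixed-Point Iterations*, International Conference on Machine Learning, 2022.
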